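# Extrapolating Rank-Statistic $f$-Divergences without Overshooting

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank-statistic $f$-divergence $D_K$ of Stein and de Frutos is a lower bound for the $f$-divergence $D$ that increases with the resolution $K$. We ask whether it can be extrapolated in $K$ and still remain a lower bound. We prove that $(K+2)D_K$ is convex in $K$ for the Kullback–Leibler and $\chi^2$-divergences. We also prove that $(K+1)D_K$ is convex for a larger class, which includes the Jensen–Shannon, Hellinger and reverse Kullback–Leibler divergences. No regularity of the distributions is needed. Hence Richardson extrapolation from any two resolutions never overshoots and always improves on $D_K$, and for smooth positive density ratios it reduces the bias from order $K^{-1}$ to $K^{-2}$. A rank histogram retains at most the fraction $K/(K+2)$ of the Kullback–Leibler divergence, and this constant is optimal. The rescaled bias increases to half a Fisher information, which refines the sharp logarithmic Sobolev inequality for zonal functions on the sphere into a monotone chain of inequalities.

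## 1 Introduction

Rank histograms compare two distributions without a model for their density ratio. One records the rank of a draw from $\mu$ among $K$ draws from $\nu$ and measures how far its law is from uniform. De Frutos et al. (2024) used total variation for this purpose. Stein and de Frutos (2026) allowed a general generator $f$ and proved that the resulting quantities satisfy $D_K\le D_{K+1}\le D$. Their experiments show that the remaining bias can be substantial at moderate $K$.

The usual remedy for a discretization bias is Richardson extrapolation. It has negative weights, so it normally destroys one-sided guarantees. Whether it does so here depends on the second differences of the sequence $(D_K)$, about which the data processing inequality says nothing. We show that, after multiplication by the right linear factor, these second differences have a sign.

Several known results are close to this one. The rank histogram is the output of a binomial channel, and for the $\chi^2$-divergence its contraction coefficient $K/(K+2)$ can be read off from the spectrum of the Bernstein–Durrmeyer operator (Derriennic, 1981; Diaconis et al., 2008). In general, however, a spectral computation only bounds the contraction coefficient of relative entropy from below (Ahlswede and Gács, 1976). Entropy contraction is known for down-up walks on sets, and under curvature conditions (Caputo and Salez, 2024), but we know of no result giving the optimal constant for this channel.

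For exchangeable sequences and an i.i.d. reference law, Han's (1978) inequalities make relative entropy convex in the length. In our setting the reference law is a Pólya urn. For $f=-\log$, the quantity $-(K+1)D_K$ is the log-determinant of a Toeplitz operator on the sphere. Berman (2009) proved sharp bounds for such determinants at each fixed degree. Our inequality compares three consecutive degrees, like the log-concavity of classical Toeplitz determinants (Grenander and Szegő, 1958).

### 1.1 Contributions

- We prove that $(K+\kappa)D_K$ is convex in $K$ whenever $(f'')^{-\kappa/2}$ is concave, for $\kappa\in\{1,2\}$ (Theorem 2.2). Neither shift can be increased.
- We obtain extrapolated divergences that are monotone lower bounds for $D$, and optimal strong data processing inequalities for rank histograms (Corollary 2.3, Theorem 2.4).
- We show that $(K+\kappa)(D-D_K)$ increases to half a Fisher information, finite or not (Theorem 2.6).
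- We show that the extrapolated estimator is asymptotically normal around $D$ once $K\gg N^{1/4}$, where $N$ is the sample size. The original estimator needs $K\gg N^{1/2}$ (Theorem 2.8).

**Notation.** We write $\mathbb N=\{0,1,\dots\}$. The CDF and quantile function of $\nu$ are $R_\nu$ and $Q_\nu$. The Bernstein polynomials are $b_{n,K}(u)=\binom Kn u^n(1-u)^{K-n}$. For $p\in(0,1)$ and $q=1-p$, the Jensen gap and the Bregman divergence of $f$ are
$$\mathcal J_p(s,t)=qf(s)+pf(t)-f(qs+pt),\qquad B(z,y)=f(z)-f(y)-f'(y)(z-y).$$

## 2 Convexity of One-Dimensional Rank-Statistic $f$-Divergences

Let $\mu\ll\nu$ be probability measures on $\mathbb R$, with $\nu$ atomless. Then $r=\frac{d\mu}{d\nu}\circ Q_\nu$ is a probability density on $[0,1]$, and every density arises in this way. The rank of a draw from $\mu$ among $K$ draws from $\nu$ equals $n$ with probability $c_{n,K}/(K+1)$, where
$$c_{n,K}=(K+1)\int_0^1 b_{n,K}(u)\,r(u)\,du>0 .$$
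The rank-statistic $f$-divergence and the $f$-divergence are
$$D_K=D^{(K)}_{f,\nu}(\mu)=\frac1{K+1}\sum_{n=0}^K f(c_{n,K}),\qquad D=D_{f,\nu}(\mu)=\int_0^1 f(r(u))\,du .$$
We have $D_0=0$ and $D_K\uparrow D$ (Lemma A.2).

**Definition 2.1.** For $\kappa\in\{1,2\}$, let $\mathcal F_\kappa$ be the set of $f\in C^2(0,\infty)$ such that $f(1)=0$, $f''>0$, and $(f'')^{-\kappa/2}$ is concave. We set $f(0)=\lim_{t\downarrow0}f(t)$.

Note that $\mathcal F_2\subset\mathcal F_1$. Both conditions are classical. The class $\mathcal F_2$ is that of the $\Phi$-entropies which tensorize (Latała and Oleszkiewicz, 2000). The condition defining $\mathcal F_1$ says that $f'$ is monotone on $2\times2$ matrices (Donoghue, 1974).

**Example 2.1.** The following generators are covered.

| Divergence | $f''(t)$, up to a factor | $\kappa$ |
|---|---|---|
| Kullback–Leibler (KL) | $1/t$ | 2 |
| Pearson $\chi^2$ | $1$ | 2 |
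| Power, $1\le\alpha\le2$ | $t^{\alpha-2}$ | 2 |
| Power, $0\le\alpha<1$ (reverse KL, squared Hellinger) | $t^{\alpha-2}$ | 1 |
| Jensen–Shannon (JS) | $1/(t(1+t))$ | 1 |
| Jeffreys | $(1+t)/t^2$ | 1 |

Our main result is the following.

**Theorem 2.2 (Convexity in the resolution).** *Let $f\in\mathcal F_\kappa$. Then, for all $K\ge1$,*
$$(K+1+\kappa)D_{K+1}-2(K+\kappa)D_K+(K-1+\kappa)D_{K-1}\ge0 .$$

*Proof.* See Appendix B.1. ∎

For $0\le J<K$, we define the *extrapolated rank-statistic $f$-divergence*
$$E_{J,K}=\frac{(K+\kappa)D_K-(J+\kappa)D_J}{K-J}=D_K+\frac{J+\kappa}{K-J}\,(D_K-D_J).\tag{1}$$
It needs no further data, since the histogram of order $K$ determines those of lower order (Lemma A.1).

**Corollary 2.3 (No overshooting).** *Let $f\in\mathcal F_\kappa$. Then $E_{J,K}$ is nondecreasing in $J$ and in $K$, it tends to $D$ as $K\to\infty$, and*
$$D_K\le\frac{K+\kappa}{K}\,D_K=E_{0,K}\le E_{J,K}\le D .$$

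*Proof.* The $E_{J,K}$ are the chord slopes of a convex sequence, so they are monotone in both endpoints. For fixed $J$, we have $E_{J,K}\to D$ because $D_K\to D$. ∎

### 2.1 Sharpness

Let $\eta_f(K)$ be the supremum of $D_K/D$ over all $\mu\ll\nu$ with $0<D<\infty$.

**Theorem 2.4 (Optimal contraction).** *Let $K\ge1$.*

1. *If $f\in\mathcal F_2$, in particular for KL, then $\eta_f(K)=\frac K{K+2}$.*
2. *If $f\in\mathcal F_1$, then $\frac K{K+2}\le\eta_f(K)\le\frac K{K+1}$. The upper bound is an equality for reverse KL.*

*For every $f\in\mathcal F_2$ with $\kappa=2$, and for reverse KL with $\kappa=1$, Theorem 2.2 fails for any larger shift. In the same cases, the bound $E_{J,K}\le D$ fails for any larger weight in (1).*

*Proof.* See Appendix B.2. ∎

Convexity of $f$ alone does not suffice, and both classes are needed.

**Proposition 2.5.**

1. *For $f(t)=|t-1|$ and $r(u)=2u$, the sequence $(K+\kappa)D_K$ is not convex for any $\kappa>0$. With $\kappa=1$ we get $E_{0,1}>D$.*
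2. *For JS and squared Hellinger, $(K+2)D_K$ need not be convex.*
3. *For each power divergence with $\alpha<0$, $(K+1)D_K$ need not be convex.*

*Proof.* See Appendix B.2. ∎

### 2.2 Approximation properties

Put $\Lambda(t)=\int_1^t\sqrt{f''}$. We define the Fisher information
$$I_f(r)=\int_0^1u(1-u)\,\big|(\Lambda\circ r)'(u)\big|^2\,du$$
if $\Lambda\circ r$ has a locally absolutely continuous version on $(0,1)$, and $I_f(r)=\infty$ otherwise. For smooth positive $r$, the integrand is $u(1-u)f''(r)(r')^2$.

**Theorem 2.6 (Monotone bias).** *Let $f\in\mathcal F_\kappa$ and $D<\infty$. The sequence $G_K=(K+\kappa)(D-D_K)$ is concave and nondecreasing, with limit $\frac12I_f(r)\in[0,\infty]$. In particular,*
$$\frac{\kappa D}{K+\kappa}\le D-D_K\le\frac{I_f(r)}{2(K+\kappa)},\qquad K\in\mathbb N.\tag{2}$$
*Moreover, uniformly in $\lfloor K/2\rfloor\le J<K$,*
$$D-E_{J,K}=\begin{cases}o(K^{-1}),&\text{if }I_f(r)<\infty,\\ O(K^{-2}),&\text{if }r\in C^3([0,1])\text{ and }r>0.\end{cases}$$

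*Proof.* See Appendix B.3. ∎

So the bias of $D_K$ is never $o(K^{-1})$ unless $\mu=\nu$, and it is $O(K^{-1})$ exactly when $I_f(r)<\infty$.

**Remark 2.7.** For KL, the theorem gives the chain
$$2\int_0^1r\log r=G_0\le G_1\le G_2\le\cdots\uparrow\frac12\int_0^1u(1-u)\frac{(r')^2}{r}.$$
Its two ends form the sharp logarithmic Sobolev inequality for zonal functions on $\mathbb S^2$ (Mueller and Weissler, 1982), which our proof does not use. For reverse KL, the upper bound in (2) is not new: Berman's (2009) inequality gives it with $K+2$ in place of $K+1$.

**Example 2.2.** For KL and smooth positive densities $p_\mu,p_\nu$, a change of variables gives
$$I_f(r)=\int_{\mathbb R}\frac{R_\nu(1-R_\nu)}{p_\nu}\,\Big(\partial_x\log\frac{p_\mu}{p_\nu}\Big)^2\,\frac{p_\mu}{p_\nu}\,dx .$$
For Gaussian $\nu$, the first factor is of order $1/(1+|x|)$. Hence $I_f(r)$ is finite when $\mu$ is a narrower Gaussian, and infinite for every nonzero mean shift. This explains why Stein and de Frutos observe the rate $K^{-1}$ in the first case but not in the second.

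### 2.3 Empirical estimation

Let $X_1,\dots,X_N$ be i.i.d. from $\mu$, and let $\nu$ be known. We define $\hat D_K$ and $\hat E_{J,K}$ by replacing $c_{n,K}$ with
$$\hat c_{n,K}=\frac{K+1}N\sum_{i=1}^Nb_{n,K}(R_\nu(X_i)).$$
Stein and de Frutos (2026, Thm. 3.4) prove that $\hat D_K$ is asymptotically normal around $D$ for $N^{1/2}\ll K\ll N$, assuming $r\in C^2$ and bounded $f''$. Extrapolation widens this window without changing the limiting variance.

**Theorem 2.8 (Asymptotic normality).** *Let $f\in\mathcal F_\kappa$ with $f(0)<\infty$, and let $r\in C^3([0,1])$ be positive. If $K^4/N\to\infty$ and $K/N\to0$, then*
$$\sqrt N\,(\hat E_{K,2K}-D)\xrightarrow{d}\mathcal N\Big(0,\operatorname{Var}_\mu f'\big(r(R_\nu(X))\big)\Big).$$
*In contrast, if $\mu\ne\nu$, $K\to\infty$ and $K^2/N\to0$, then $\sqrt N(\hat D_K-D)\to-\infty$ in probability.*

*Proof.* See Appendix B.4. ∎

## 3 Sliced Rank-Statistic $f$-Divergences

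Let $\mu\ll\nu$ be probability measures on $\mathbb R^d$. Write $\mu_s,\nu_s$ for their projections along $s\in\mathbb S^{d-1}$, and assume that $\nu_s$ is atomless for almost every $s$. Let $\mathbf D_K$, $\mathbf E_{J,K}$ and $\mathrm{SD}$ be the averages over the sphere of $D_K$, $E_{J,K}$ and $D$ for the pairs $(\mu_s,\nu_s)$.

**Theorem 3.1.** *Let $f\in\mathcal F_\kappa$ and $\mathrm{SD}<\infty$. Then $(K+\kappa)\mathbf D_K$ is convex in $K$. The quantity $\mathbf E_{J,K}$ is nondecreasing in both indices, tends to $\mathrm{SD}$ as $K\to\infty$, and satisfies*
$$\frac{K+\kappa}K\,\mathbf D_K\le\mathbf E_{J,K}\le\mathrm{SD}.$$
*For KL and $\nu=\mathcal N(0,I_d)$, we also have $d\,\mathbf E_{J,K}\le\mathrm{KL}(\mu\|\nu)$.*

*Proof.* Integrate Theorem 2.2 and Corollary 2.3 over the sphere, using monotone convergence for the limit. A standard Gaussian is a product measure in every orthonormal basis $s_1,\dots,s_d$. Superadditivity of relative entropy therefore gives $\sum_i\mathrm{KL}(\mu_{s_i}\|\nu_{s_i})\le\mathrm{KL}(\mu\|\nu)$. Averaging over bases yields $d\,\mathrm{SD}\le\mathrm{KL}(\mu\|\nu)$. ∎

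## 4 Numerical Illustration

Since (1) is linear, it can be applied to the mean ratios of estimate to reference in Table 1 of Stein and de Frutos (2026). We take the last row of each block of that table. The column $E_{32,64}$ is computed from the two columns before it, and no new simulation is involved.

| Setting | $\kappa$ | $K=32$ | $K=64$ | $E_{32,64}$ | $K=256$ |
|---|---|---|---|---|---|
| Mean shift 2, JS | 1 | 0.930 | 0.962 | **0.995** | 0.991 |
| Mean shift 2, KL | 2 | 0.775 | 0.844 | **0.917** | 0.933 |
| Scale 2, KL | 2 | 0.803 | 0.898 | **0.999** | 0.982 |
| Scale 2, Hellinger$^2$ | 1 | 0.744 | 0.858 | **0.976** | 0.965 |
| Multimodal, JS | 1 | 0.846 | 0.912 | **0.980** | 0.972 |
| Heavy tails, JS | 1 | 0.488 | 0.651 | **0.819** | 0.869 |

In four of the six rows, extrapolating from $K=64$ gets closer to the reference than quadrupling the resolution. These figures include sampling error, whereas the lower bound of Corollary 2.3 concerns population quantities.

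## 5 Conclusions, Future Work, and Limitations

For most standard generators, the rank-statistic $f$-divergence is convex in the resolution after a linear rescaling. This gives sharper lower bounds from the same data, and it determines the largest share of the KL divergence that ranks can retain.

The convexity fails for total variation, and our hypothesis excludes triangular discrimination. For JS and squared Hellinger, we locate $\eta_f(K)$ only between $K/(K+2)$ and $K/(K+1)$. Theorem 2.8 assumes a known reference measure, and we have not analyzed its two-sample version.

## Appendix

Appendix A collects standard facts, and Appendix B contains the proofs. Appendices A, B.1 and B.3 never use $\int r=1$. They apply to any integrable $r\ge0$ with positive integral.

## A Well-known results

A positive concave function on $(0,\infty)$ is nondecreasing and locally Lipschitz. Hence, for $f\in\mathcal F_\kappa$, the function $f''$ is nonincreasing, locally Lipschitz and convex. For $s<t$, Taylor's formula gives
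$$\mathcal J_p(s,t)=\int_s^t\min\{q(v-s),\,p(t-v)\}\,f''(v)\,dv=\tfrac12pq\,(t-s)^2f''(\xi)\tag{3}$$
for some $\xi\in[s,t]$. Moreover,
$$\mathcal J_p(s,t)=qB(s,x)+pB(t,x),\qquad x=qs+pt.\tag{4}$$

**Lemma A.1.** *For $K\ge1$ and $1\le a\le K$, put $p_a=a/(K+1)$. Then*
$$c_{a-1,K-1}=(1-p_a)\,c_{a-1,K}+p_a\,c_{a,K},$$
*and*
$$\Delta_K:=D_K-D_{K-1}=\frac1K\sum_{a=1}^K\mathcal J_{p_a}(c_{a-1,K},c_{a,K}).\tag{5}$$

*Proof.* The first identity follows from $Kb_{a-1,K-1}=(K+1-a)b_{a-1,K}+a\,b_{a,K}$. In the sum in (5), each $f(c_{n,K})$ receives the total weight $K/(K+1)$, which gives the second. ∎

**Lemma A.2.** *Let $r_K$ be the step function equal to $c_{n,K}$ on $[\frac n{K+1},\frac{n+1}{K+1})$. Then $r_K\to r$ in $L^1$, and $D_K\uparrow D$.*

*Proof.* The function $(K+1)b_{n,K}$ is a Beta density with mean $\frac{n+1}{K+2}$ and variance $O(1/K)$. So $r_K\to r$ uniformly if $r$ is continuous. The linear map $r\mapsto r_K$ is an $L^1$-contraction, and the general case follows by density.

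Jensen's inequality gives $D_K\le D$, and (5) gives monotonicity. Since $D_K=\int f(r_K)$, Fatou's lemma along an almost everywhere convergent subsequence gives $\lim D_K\ge D$. Here we apply the lemma to $f$ minus a tangent line. ∎

## B Proofs of theorems

### B.1 Proof of Theorem 2.2

In terms of increments, the claim is
$$(K-1+\kappa)\,\Delta_K\le(K+1+\kappa)\,\Delta_{K+1}.\tag{6}$$
Comparing successive entropy increments is the strategy of Bakry and Émery (1985), used for Markov chains by Caputo et al. (2009). Here the comparison rests on three-point inequalities. We bound each Jensen gap of order $K$ by two Bregman-type terms, and then reassemble these terms into Jensen gaps of order $K+1$.

For $\varepsilon\in[0,1)$, put
$$\delta(z,y)=(1-\varepsilon)B(z,y)+\frac\varepsilon2f''(y)(z-y)^2 .$$
Our first lemma reduces each class to one generator, namely $f_1(t)=-\log t$ or $f_2(t)=t\log t$. It uses a sign-change argument in the style of Karlin and Novikoff (1963).

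**Lemma B.1 (Reduction).** *Fix $p\in(0,1)$, $\varepsilon\in[0,1)$ and $w_0,w_1>0$. Suppose that*
$$\mathcal J_p(s,t)\le w_0\,\delta(z,s)+w_1\,\delta(z,t)\qquad\text{for all }s,t,z>0$$
*holds for $f=f_\kappa$. Then it holds for every $f\in\mathcal F_\kappa$.*

*Proof.* Let $\mathcal L(f)$ be the right side minus the left side. We treat $s<t$, as the case $s>t$ is symmetric and $s=t$ is trivial. Both terms on the right decrease when $z$ moves towards $[s,t]$, so we may assume $z\in[s,t]$. By (3) and Taylor's formula,
$$\mathcal L(f)=\int_s^tk(v)f''(v)\,dv+\frac\varepsilon2\Big[w_0(z-s)^2f''(s)+w_1(t-z)^2f''(t)\Big],$$
where
$$k(v)=(1-\varepsilon)\big[w_0(z-v)_++w_1(v-z)_+\big]-\min\{q(v-s),\,p(t-v)\}.$$
The function $k$ is convex, and it is nonnegative at $s$ and $t$. If $k\ge0$, we are done. Otherwise $\{k<0\}$ is an interval $(v_1,v_2)\subset(s,t)$.

Let $L$ be the affine function that agrees with $\Gamma=(f'')^{-\kappa/2}$ at $v_1$ and $v_2$. By concavity, $0<L\le\Gamma$ on $(v_1,v_2)$, and $L\ge\Gamma$ on the rest of $[s,t]$. Choose $g$ with $g''=L^{-2/\kappa}$. Then $f''\le g''$ on $(v_1,v_2)$ and $f''\ge g''$ on the rest of $[s,t]$. Hence $\mathcal L(f)\ge\mathcal L(g)$.

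If $L$ has slope $\lambda\ne0$, we may take $g=\lambda^{-2}f_\kappa\circ L$. Then $\lambda^2\mathcal L(g)$ is the same functional for $f_\kappa$ at the points $L(s),L(t),L(z)$, so it is nonnegative. The case $\lambda=0$ follows by continuity in $\lambda$. ∎

**Lemma B.2.** *For $f\in\mathcal F_1$, $p\in(0,1)$ and $s,t,z>0$,*
$$\mathcal J_p(s,t)\le p\,B(z,s)+q\,B(z,t).$$

*Proof.* By Lemma B.1 with $\varepsilon=0$, it suffices to take $f=-\log$. Put $\theta=z(qs+pt)/(st)$. The right side minus the left side equals $\theta-1-\log\theta\ge0$. ∎

The next two lemmas treat $\kappa=2$. In both, $m\ge2$ is an integer and $\varepsilon=1/m$.

**Lemma B.3 (Splitting).** *Let $f\in\mathcal F_2$, and let $a,b\ge1$ be integers with $a+b=m$. Put*
$$p=\frac am,\qquad q=\frac bm,\qquad p'=\frac{a+1}{m+2},\qquad q'=\frac{b+1}{m+2}.$$
*Then, for all $s,t,z>0$,*
$$\frac{\mathcal J_p(s,t)}{pq}\le\frac{\delta(z,s)}{q'}+\frac{\delta(z,t)}{p'}.$$

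*Proof.* By Lemma B.1, it suffices to take $f(t)=t\log t$. Then $\delta(z,y)=y\,\varphi(z/y)$, where
$$\varphi(\rho)=(1-\varepsilon)(\rho\log\rho-\rho+1)+\frac\varepsilon2(\rho-1)^2 .$$

*Step 1: minimizing over $z$.* Fix $s$, and let $R(t)$ be the minimum of the right side over $z$. The derivative $\varphi'(\rho)=(1-\varepsilon)\log\rho+\varepsilon(\rho-1)$ increases from $-\infty$ to $\infty$. So the minimizer $z(t)$ is unique and smooth. With $\rho_0=z/s$ and $\rho_1=z/t$, it is determined by
$$p'\varphi'(\rho_0)+q'\varphi'(\rho_1)=0.\tag{7}$$
Furthermore, $R'(t)=(\varphi(\rho_1)-\rho_1\varphi'(\rho_1))/p'$, so $R(s)=R'(s)=0$. The function $t\mapsto\mathcal J_p(s,t)$ also vanishes to first order at $s$. It is therefore enough to compare second derivatives.

Put $e_i=\rho_i-1$ and $k_i=\rho_i\varphi''(\rho_i)=1+\varepsilon e_i>0$. Differentiating (7) gives
$$p'k_0(\log\rho_0)'+q'k_1(\log\rho_1)'=0,$$
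while $(\log\rho_0)'-(\log\rho_1)'=1/t$. Solving for $(\log\rho_1)'$, we obtain
$$R''(t)=-\frac{k_1\rho_1}{p'}(\log\rho_1)'=\frac{\rho_1/t}{q'/k_0+p'/k_1}.$$
On the other hand,
$$\frac{\partial_t^2\mathcal J_p(s,t)}{pq}=\frac{s}{t(qs+pt)}=\frac{\rho_1/t}{p\rho_0+q\rho_1}.$$
Thus it remains to show that (7) implies
$$W:=p\rho_0+q\rho_1-\frac{q'}{k_0}-\frac{p'}{k_1}\ge0 .$$

*Step 2: the sign of $W$.* Put $\ell(e)=e-\log(1+e)$. Then (7) reads
$$p'e_0+q'e_1=(1-\varepsilon)\big(p'\ell(e_0)+q'\ell(e_1)\big).$$
The weights satisfy $p+\varepsilon q'=(1+\varepsilon)p'$ and $q+\varepsilon p'=(1+\varepsilon)q'$. Using also $1/k_i=1-\varepsilon e_i+\varepsilon^2e_i^2/k_i$, we get
$$m^2W=\Big[(m^2-1)\,p'\ell(e_0)-\frac{q'e_0^2}{k_0}\Big]+\Big[(m^2-1)\,q'\ell(e_1)-\frac{p'e_1^2}{k_1}\Big].$$
The ratios $p'/q'$ and $q'/p'$ are at most $m/2$. For $e>-1$, Jensen's inequality for the density $2\tau$ on $[0,1]$ gives
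$$\ell(e)=e^2\int_0^1\frac{\tau\,d\tau}{1+\tau e}\ge\frac{e^2}{2(1+2e/3)} .$$
Hence both brackets are nonnegative provided that
$$(m^2-1)\Big(1+\frac em\Big)\ge m\Big(1+\frac{2e}3\Big)\qquad\text{for }e\ge-1 .$$
The difference of the two sides is affine in $e$, with slope $(m^2-3)/(3m)>0$. At $e=-1$ it equals $(m^2-1)(m-1)/m-m/3>0$. ∎

**Lemma B.4 (Reassembling).** *Let $f\in\mathcal F_2$, and let $i,j\ge1$ be integers with $i+j=m+1$. Put $P=i/(m+1)$ and $\bar P=j/(m+1)$. For $z,z'>0$ and $y=\bar Pz+Pz'$,*
$$\frac{i(j-1)}j\,\delta(z',y)+\frac{(i-1)j}i\,\delta(z,y)\le(m-1)\,\mathcal J_P(z,z').$$

*Proof.* Fix $y$, and write $z'=y+\bar Pg$ and $z=y-Pg$. Both sides vanish to first order at $g=0$. Their second derivatives in $g$, divided by $(m-1)P\bar P$, are respectively
$$\frac{(j-1)f''(z')+(i-1)f''(z)+f''(y)}m\qquad\text{and}\qquad\bar Pf''(z')+Pf''(z).$$
We have $\bar P-\frac{j-1}m=\frac Pm$ and $P-\frac{i-1}m=\frac{\bar P}m$. So the second expression exceeds the first by
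$$\frac1m\big[Pf''(z')+\bar Pf''(z)-f''(y)\big],$$
which is nonnegative because $f''$ is convex. ∎

*Proof of Theorem 2.2.* Put $m=K+1$. Write $y_a=c_{a-1,K}$ for $1\le a\le m$, and $z_a=c_{a,K+1}$ for $0\le a\le m$. By Lemma A.1, we have $y_i=\frac{m+1-i}{m+1}z_{i-1}+\frac i{m+1}z_i$, and
$$(m-1)\Delta_K=\sum_{a=1}^{m-1}\mathcal J_{a/m}(y_a,y_{a+1}),\qquad m\,\Delta_{K+1}=\sum_{i=1}^m\mathcal J_{i/(m+1)}(z_{i-1},z_i).$$

*Case $\kappa=1$.* Apply Lemma B.2 to the $a$-th term of the first sum, with $z=z_a$. Add the nonnegative terms $B(z_0,y_1)$ and $B(z_m,y_m)$, and group the terms by $y_i$. By (4),
$$(m-1)\Delta_K\le\frac1m\sum_{i=1}^m\Big[i\,B(z_i,y_i)+(m+1-i)\,B(z_{i-1},y_i)\Big]=(m+1)\Delta_{K+1}.$$
This is (6).

*Case $\kappa=2$.* Apply Lemma B.3 in the same way. With $j=m+1-i$, the term $a=i$ contributes $\frac{m+2}{m^2}\frac{i(j-1)}j\,\delta(z_i,y_i)$. The term $a=i-1$ contributes $\frac{m+2}{m^2}\frac{(i-1)j}i\,\delta(z_{i-1},y_i)$. These coefficients vanish for $i=m$ and $i=1$ respectively, so there are no boundary terms. Lemma B.4 now gives
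$$(m-1)\Delta_K\le\frac{m+2}{m^2}\,(m-1)\sum_{i=1}^m\mathcal J_{i/(m+1)}(z_{i-1},z_i)=\frac{(m+2)(m-1)}m\,\Delta_{K+1}.$$
Thus $m\Delta_K\le(m+2)\Delta_{K+1}$, which is (6). ∎

### B.2 Proofs of Theorem 2.4 and Proposition 2.5

*Proof of Theorem 2.4.* The upper bounds are contained in Corollary 2.3. For the lower bounds, we use two families of densities and let $\tau\downarrow0$.

First, let $r=1+\tau(2u-1)$. Then
$$c_{n,K}=1+\tau\,\frac{2n-K}{K+2}.\tag{8}$$
The average of $(2n-K)^2$ over $0\le n\le K$ is $K(K+2)/3$. A Taylor expansion of $f$ at $1$ therefore gives $D_K/D\to K/(K+2)$.

Second, let $f=-\log$ and $r=\tau+\frac{1-\tau}\tau\mathbf 1_{[0,\tau]}$. Then $c_{0,K}\to K+1$, while $\tau\le c_{n,K}\le C_K\tau$ for $n\ge1$. Hence $D_K=\frac K{K+1}\log\frac1\tau+O(1)$. Since $D=\log\frac1\tau+o(1)$, we get $D_K/D\to K/(K+1)$.

In the two cases of the last assertion, we have thus shown that $D_K/D\to K/(K+\kappa)$ for all $K$ along one family. For $\kappa'>\kappa$, the sequence $(K+\kappa')K/(K+\kappa)$ is strictly concave, so no larger shift is possible. Also $E_{J,K}/D\to1$, while $(D_K-D_J)/D$ has a positive limit. So any larger weight in (1) overshoots. ∎

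*Proof of Proposition 2.5.*

1. By (8) with $\tau=1$, we have $D_1=D_2=\frac13$, whereas $D=\frac12$. The second difference at $K=1$ is $-\kappa/3$. For $\kappa=1$, we get $E_{0,1}=\frac23$.

2. Convexity of $(K+2)D_K$ requires $2D_2\ge3D_1$. For $r=\tau^{-1}\mathbf 1_{[0,\tau]}$ and $\tau\downarrow0$, we have $D_K\to(f(K+1)+Kf(0))/(K+1)$. For $f(t)=(\sqrt t-1)^2$, the limits of $2D_2$ and $3D_1$ are $4-4/\sqrt3<6-3\sqrt2$. For $f(t)=\frac12\big[t\log t-(1+t)\log\frac{1+t}2\big]$, they are $0.636\ldots<0.647\ldots$.

3. Take $f(t)=t^\alpha-1$ with $\alpha<0$. For $\theta\in(0,1)$, let
$$r=\tau\big(1-\theta(2u-1)\big)+(1-\tau)\tau^{-2}\mathbf 1_{[0,\tau^2]} .$$
The last term contributes $O(\tau^2)$ to $c_{n,K}$ for $n\ge1$, and $c_{0,K}\to K+1$. By (8),
$$3D_2-4D_1=\tau^\alpha\big[1+(1-\theta/2)^\alpha-2(1-\theta/3)^\alpha+o(1)\big]\qquad(\tau\downarrow0).$$
The limit of the bracket is $\alpha\theta/6+O(\theta^2)$, which is negative for small $\theta$. ∎

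### B.3 Proof of Theorem 2.6

By Theorem 2.2, $G_K$ is concave. It is also nonnegative on $\mathbb N$, and therefore nondecreasing. Let $G\in[0,\infty]$ be its limit. We show that $G=\frac12I_f(r)$ in three steps.

*Step 1: positive $r\in C^1([0,1])$.* For $1\le a\le K$, we have $b_{a,K+1}'=(K+1)(b_{a-1,K}-b_{a,K})$. Integration by parts gives
$$c_{a,K}-c_{a-1,K}=\int_0^1b_{a,K+1}\,r'\,du .$$
The Beta densities $(K+2)b_{a,K+1}$, $(K+1)b_{a,K}$ and $(K+1)b_{a-1,K}$ have mean $p_a+O(1/K)$ and variance $O(1/K)$. So, uniformly in $a$,
$$K(c_{a,K}-c_{a-1,K})=r'(p_a)+o(1),\qquad c_{a,K}=r(p_a)+o(1),\qquad c_{a-1,K}=r(p_a)+o(1).$$
Inserting this into (3) and (5) yields
$$K^2\Delta_K=\frac1{2K}\sum_{a=1}^Kp_a(1-p_a)\,r'(p_a)^2f''(r(p_a))+o(1)=\frac12I_f(r)+o(1).$$
Since $D-D_K=\sum_{k>K}\Delta_k$, we obtain $G=\frac12I_f(r)$.

If $r\in C^3$, each $o(1)$ above is $O(1/K)$, by second-order Taylor expansions of $r$ and $r'$ and the local Lipschitz continuity of $f''$. In that case,
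$$G_K=\tfrac12I_f(r)+O(1/K).\tag{9}$$

*Step 2: $G\le\frac12I_f(r)$ in general.* By Step 1 and monotonicity, the inequality $G_K\le\frac12I_f(r)$ holds for positive $r\in C^1$. It extends to positive $r\in H^1(0,1)$ by density, since convergence in $H^1$ is uniform.

Now let $I_f(r)<\infty$, so that $r$ has a continuous version on $(0,1)$. As $r$ is integrable, there are $s_j\downarrow0$ and $t_j\uparrow1$ with $s_jr(s_j)+(1-t_j)r(t_j)\to0$. Define $r^j$ by extending $r|_{[s_j,t_j]}$ continuously by constants and then taking the maximum with $1/j$.

The function $r^j$ is positive, lies in $H^1(0,1)$, and satisfies $I_f(r^j)\le I_f(r)$. Moreover, $r^j\to r$ pointwise on $(0,1)$ and in $L^1$. Hence $D_K(r^j)\to D_K(r)$, and Fatou's lemma gives $D(r)\le\liminf_jD(r^j)$. The inequality passes to the limit.

*Step 3: $I_f(r)\le2G$.* Assume $G<\infty$. Since $\sum_{k>K}\Delta_k\le G/(K+\kappa)$, there is a subsequence along which $K^2\Delta_K\le G+o(1)$. We work along it.

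Fix $\eta\in(0,\frac12)$ and $M>1$, and let $T$ be the projection onto $[1/M,M]$. By (3), $\mathcal J_p(Ts,Tt)\le\mathcal J_p(s,t)$. Each term in the sum in (5) is at most $K\Delta_K=O(1/K)$. So, uniformly for $p_a\in[\eta/2,1-\eta/2]$, we have $|Tc_{a,K}-Tc_{a-1,K}|=O(K^{-1/2})$. With $v_a=\Lambda(Tc_{a,K})$, formula (3) and the continuity of $f''$ give, for these $a$,
$$\mathcal J_{p_a}(c_{a-1,K},c_{a,K})\ge\big(\tfrac12-o(1)\big)\,p_a(1-p_a)\,(v_a-v_{a-1})^2 .$$
Let $v^K$ be the piecewise linear function with $v^K(p_a)=v_a$. Summing over $a$ yields
$$\int_\eta^{1-\eta}u(1-u)\,|(v^K)'|^2\,du\le(2+o(1))\,K^2\Delta_K\le2G+o(1).$$
By Lemma A.2 and the bound on the increments, $v^K\to\Lambda\circ T\circ r$ in $L^1(\eta,1-\eta)$. By weak lower semicontinuity, this limit lies in $H^1(\eta,1-\eta)$ and its weighted energy there is at most $2G$.

For small $\eta$, the function $r$ is positive and finite on a subset of $(\eta,1-\eta)$ of positive measure. The functions $\Lambda\circ T\circ r$ therefore stay bounded in $H^1(\eta,1-\eta)$ as $M\to\infty$. They converge almost everywhere to $\Lambda\circ r$, which inherits the energy bound. Letting $\eta\downarrow0$ gives $I_f(r)\le2G$.

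*Conclusion.* The bounds (2) say that $G_0\le G_K\le G$. Finally, put $H=\lfloor K/2\rfloor$. For $H\le J<K$, Corollary 2.3 gives
$$0\le D-E_{J,K}\le D-E_{H,K}=\frac{G_K-G_H}{K-H}\le\frac{2(G-G_H)}K .$$
This is $o(1/K)$ if $G<\infty$, and it is $O(K^{-2})$ under (9). ∎

### B.4 Proof of Theorem 2.8

We follow the linearization in Stein and de Frutos (2026, proof of Thm. 3.4), adapted to unbounded $f''$. Put $U_i=R_\nu(X_i)$, which has density $r$.

All $c_{n,K}$ lie in the range of $r$. For $y$ in this range and all $x\ge0$, we have $B(x,y)\le C(x-y)^2$. For $x\ge\frac12\min r$, this holds because $f''$ is nonincreasing. For smaller $x$, it holds because $f$ is bounded there and $|x-y|\ge\frac12\min r$. Hence
$$\hat D_K-D_K=\frac1N\sum_{i=1}^N\big(h_K(U_i)-\mathbb Eh_K(U_i)\big)+\mathcal R_K,\qquad h_K=\sum_{n=0}^Kf'(c_{n,K})\,b_{n,K},$$
where $\mathcal R_K\ge0$ and
$$\mathbb E\mathcal R_K\le\frac C{K+1}\sum_{n=0}^K\operatorname{Var}\hat c_{n,K}\le\frac{C(K+1)\|r\|_\infty}N\int_0^1\sum_{n=0}^Kb_{n,K}^2\,du=O\Big(\frac{\sqrt K}N\Big).$$
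The last step uses the standard bound $\max_nb_{n,K}(u)\le C'/\sqrt{Ku(1-u)}$.

Since $\max_n|c_{n,K}-r(n/K)|\to0$, Bernstein's theorem gives $h_K\to f'\circ r$ uniformly. Thus, whenever $K\to\infty$ and $K/N\to0$,
$$\sqrt N(\hat D_K-D_K)=Z_N+o_P(1),\qquad Z_N=\frac1{\sqrt N}\sum_{i=1}^N\big(f'(r(U_i))-\mathbb Ef'(r(U_i))\big).$$
The same expansion holds at resolution $2K$, with the same $Z_N$. The weights of $\hat D_{2K}$ and $\hat D_K$ in $\hat E_{K,2K}$ are $2+\kappa/K$ and $-1-\kappa/K$. They are bounded and sum to one, so
$$\sqrt N(\hat E_{K,2K}-E_{K,2K})=Z_N+o_P(1).$$
By Theorem 2.6, $\sqrt N(D-E_{K,2K})=O(\sqrt N/K^2)\to0$. The central limit theorem for $Z_N$ now gives the first claim. For the second, (2) gives $\sqrt N(D-D_K)\ge\kappa D\sqrt N/(K+\kappa)\to\infty$, while $Z_N$ is tight. ∎
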